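# Forcing Stable Matchings with Small Blacklists under Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gonczarowski (2014) proved that $n$ women who know the preferences of $n$ men can make any perfect matching acceptable to the men the unique stable matching, using at most $n-1$ blacklist entries in total. We ask how much of this survives when the women know only a distribution over the men's preferences, under which each man surely accepts his intended partner.

Exact forcing becomes expensive. Even for independent men with lists of length at most two, success with any fixed positive probability can require $\Omega(n^2)$ entries. Approximate forcing stays cheap under independence. For every $\delta>0$, large $n$, and arbitrary independent distributions over lists of any length, $n^{1+\delta}$ entries put all but $o(n)$ of the intended couples, in expectation, into every stable matching. For independent lists of bounded length and a budget of $n\le B\le n^2/32$ entries, the optimal worst-case expected number of missed couples is $\Theta(n^2/B)$. For correlated men, securing even a fixed fraction of the couples can require $\Omega(n^2)$ entries. With $k<n$ possible profiles, the worst-case cost is $\Theta(kn)$.

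**Keywords:** Matching; Stability; Manipulation; Blacklist; Incomplete Information

## 1 Introduction

In the marriage model of Gale and Shapley (1962), each participant ranks some members of the opposite side and declares the others unacceptable. Those left off a list form its owner's *blacklist*. The men-proposing algorithm selects the stable matching that is worst for the women. Gale and Sotomayor (1985a) showed that the women can reverse this outcome by truncating their lists, which may take $n(n-1)$ blacklist entries.

Gonczarowski (2014) found a much less visible manipulation. By reordering their lists as well, the women can force any perfect matching acceptable to the men with at most $n-1$ entries, and this number is optimal. He concluded that the preferences of one side place very few limits on the stable outcome.

Since the bound is tight, the room for improvement lies in its hypothesis. The construction takes the men's actual lists as input, whereas listing only one's intended partner requires no information about them. A coalition that submits its lists at the same time as the men will typically have only a forecast. Is a forecast enough to keep the blacklists small?

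We give the women a target matching and a prior over the men's profiles. They submit one profile before the men's lists are drawn. Their *cost* is the combined size of their blacklists. Their *loss* is the number of target couples absent from at least one stable matching. Each man surely lists his target partner, but may blacklist other women.

**Theorem 1** (Weaker version of Theorems 3–7). *Fix $0<\varepsilon<1$ and an integer $d\ge2$. In the worst case over priors of the stated kind:*

1. *For independent men, expected loss at most $\varepsilon n$ costs $n^{1+o(1)}$.*
2. *For independent men, zero loss with probability at least $\varepsilon$ costs $\Theta(n^2)$.*
3. *For arbitrarily correlated men, expected loss at most $\varepsilon n$ costs $\Theta(n^2)$.*
4. *For independent men with lists of length at most $d$, and $n\le B\le n^2/32$, the least expected loss attainable at cost at most $B$ is $\Theta(n^2/B)$.*

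Thus a nearly linear manipulation exists without knowledge of the realized preferences, and it needs both independence and some tolerance for error. If either is dropped, the trivial quadratic manipulation is optimal up to a constant factor.

Most of our work goes into Part 1. It assumes nothing about any individual man's distribution beyond the acceptability of his target. The distributions may differ, the lists may be long, and a man's opinions of different women may be arbitrarily correlated. To our knowledge, no subquadratic bound was known in this setting.

Section 4 treats independent men and Section 5 treats correlated men. Proofs are in the appendix.

## 2 Additional Related Work

With full information, Kobayashi and Matsui (2009) characterize when a matching can be forced without blacklists, through reachability in a graph of suitors. Shen, Deng and Tang (2015) use this graph to study permutation manipulations by coalitions. Boehmer et al. (2021) use arborescences to make a given matching uniquely stable. Our proof of Theorem 6 grows several such forests at once. Ndiaye, Norin and Vetta (2020) study how many strategic women are needed to reach the women-optimal matching, rather than how long their blacklists are.

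Under incomplete information, Roth and Rothblum (1999) and Coles and Shorrer (2014) study when and how far a woman should truncate her true list. They do not minimize blacklist size.

Another line of work shows that few participants have several stable partners in certain random markets. It covers short lists (Immorlica and Mahdian, 2005; Kojima and Pathak, 2009), unequal sides (Ashlagi, Kanoria and Leshno, 2017), and similar rankings (Gimbert, Mathieu and Mauras, 2019). These results restrict the distributions. We allow any product prior and design the other side's lists.

Several of our tools are borrowed. Lemma 2 adapts the idea of Immorlica and Mahdian that a rejection chain is more likely to end at an unmatched participant than to return to its origin. Reading a man's options off the market without him follows Gonczarowski, Heffetz and Thomas (2023). We also use the generalized medians of Teo and Sethuraman (1998), and we enclose a set using a small sample, in the spirit of Kleitman and Winston (1982).

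## 3 Model and Preliminaries

The women are $w_1,\dots,w_n$ and the men are $m_1,\dots,m_n$. A *preference list* is a strictly ordered subset of the opposite side. A woman and a man *block* a matching if they list each other and each is unmatched or prefers the other to their partner. A matching is *stable* if all matched couples list each other and no pair blocks it. A *stable pair* is a couple in some stable matching.

The target matching $\mu$ pairs $w_i$ with $m_i$ for every $i\in[n]$.

**Definition 1** (Prior). A *prior* is a distribution over profiles $(\tau_1,\dots,\tau_n)$ of men's lists such that $\tau_i$ always contains $w_i$. It is a *product prior* if the $\tau_i$ are independent. We write $E_i=E_i(\tau_i)$ for the set of indices $v$ such that $m_i$ strictly prefers $w_v$ to $w_i$.

**Definition 2** (Cost; Loss). The *cost* of a women's profile is the sum of its blacklist sizes. Given both profiles, an index $v$ is *lost* if some stable matching does not pair $w_v$ with $m_v$. The *loss* is the number of lost indices.

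The loss is zero exactly when $\mu$ is the unique stable matching. Our upper bounds therefore apply to every stable mechanism. Our lower bounds hold even if only the men-optimal stable matching is considered.

We use the following classical facts (Gale and Shapley, 1962; Gale and Sotomayor, 1985b; the third is due to Conway; see Roth and Sotomayor, 1990, Chapter 2).

**Theorem 2.** *In any marriage market with strict, possibly incomplete lists:*

1. *The men-proposing algorithm yields a stable matching, the men-optimal one.*
2. *All stable matchings leave the same participants unmatched.*
3. *Giving every woman the better of her partners in two stable matchings yields a stable matching. So does giving every woman the worse one.*

## 4 Independent Preferences

**Example 1** (No information). Let each $w_v$ list $m_v$ first, then $m_1,\dots,m_{v-1}$, and nobody else. An unmatched $m_v$ would block with $w_v$, so every stable matching is perfect. The only perfect matching that these lists allow is $\mu$. Hence cost $\binom n2$ gives zero loss under every prior.

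Our main result lowers the exponent from $2$ to $1+o(1)$, at the price of a vanishing fraction of the couples.

**Theorem 3** (Nearly Linear Blacklists). *For every $\delta>0$ there are $b>0$ and $n_0$ with the following property. For every $n\ge n_0$ and every product prior, some women's profile has cost at most $n^{1+\delta}$ and expected loss at most $n^{1-b}$.*

When the men rank their targets highly, a simpler strategy does better.

**Theorem 4** (Short Lists). *Consider a product prior, and let $\ell=\frac1n\sum_i\mathbb E|E_i|$. For every $B>0$, some women's profile has cost at most $B$ and expected loss at most $4\ell n^2/B$.*

In this strategy each woman puts her target first. She ranks the other men from least to most likely to prefer her to their own targets, and she cuts her list at a random threshold. For bounded $\ell$, no strategy has a better worst-case guarantee by more than a constant factor.

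**Theorem 5** (Lower Bound). *There is an absolute constant $c>0$ with the following property. Whenever $n\le B\le n^2/32$, there is a product prior with lists of length at most two under which every women's profile of cost at most $B$ satisfies*
$$\mathbb E[\mathrm{loss}]\ge cn^2/B\qquad\text{and}\qquad \Pr[\mathrm{loss}=0]\le e^{-cn^2/B}.$$

In particular, Theorem 3 cannot hold with $b>\delta$ when $\delta<1$. The exponent $b$ that we obtain is far smaller than $\delta$. We do not know the exact trade-off for long lists, nor whether $O_\varepsilon(n)$ entries always achieve expected loss $\varepsilon n$ under a product prior.

**Remark 1.** Lower bounds on approximate forcing have to use men with incomplete lists. Suppose that $m_1$ surely lists everyone. Let $w_1$ blacklist all men, and let every other $w_v$ submit a complete list beginning $m_v,m_1$. In a stable matching $m_2,\dots,m_n$ are all matched, so $m_1$ is not. Each $w_v$ with $v\neq1$ must then prefer her partner to $m_1$. This gives loss $1$ at cost $n$. It is the effect of an extra man observed by Gonczarowski (2014).

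### 4.1 Proof Outline of Theorem 3

Call $m_i$ a *suitor* of $w_v$ if $v\in E_i$. The strategy of Theorem 4 pays for every expected suitor, which is too expensive for long lists. Instead, each woman ranks a random sample of men directly after her target. The sample contains about $T$ suitors, where $T$ is a small power of $n$. She pays in proportion to $T$, and few stable pairs involve a sampled man (Lemma 2).

A woman matched below her sample is *deep*. By stability, all her sampled suitors also miss their targets. Most of their target women are deep in turn, so the failure spreads. If it spreads to enough women, a second round of rare random truncations hits one of them and destroys that stable matching.

It remains to rule out many small, self-contained failures. Such a failure would be a small set containing many suitor relations. A few of its men determine a slightly larger set that encloses it. By independence, the remaining men are unlikely to be suitors of women in that set (Lemma 4).

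One complication is that a few men may be sampled suitors of very many women, which stops the failure from spreading. We therefore use logarithmically many samples, which discount such men more and more strongly (Lemma 3). Lemma 5 combines two of these samples with the lattice structure of stable matchings, and iterating it completes the proof.

## 5 Correlated Preferences

For correlated men, the worst-case cost is governed by the number of possible profiles. The case $k=1$ below is the bound $n-1$ of Gonczarowski (2014).

**Theorem 6** (Several Possible Profiles). *For every prior supported on at most $k$ profiles, some women's profile of cost at most $\min\{k(n-1),\binom n2\}$ always has zero loss.*

**Theorem 7** (Tightness of Theorem 6).

1. *Let $n$ be even and $1\le k\le n-1$. There is a prior on $k$ profiles, with lists of length two, under which every women's profile of cost $B$ has expected loss at least $n-2B/k$.*
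2. *Let $n=sq$, where $q$ is prime, $2\le s\le q$ and $1\le k\le q$. There is a prior on $k$ profiles under which always having zero loss costs at least $k(n-q)=(1-1/s)kn$.*

For odd $n$, Part 1 applies to $n-1$ of the couples, with the last man listing only his target.

Part 1 with $k=1$ is a product prior, and gives the lower bound in Part 1 of Theorem 1. With $k=n-1$, it shows that Example 1 is exactly optimal for even $n$, and that expected loss $\varepsilon n$ costs at least $(1-\varepsilon)\binom n2$. By Theorem 4, the product prior with the *same marginals* needs only $4n/\varepsilon$ entries. The difference is due to correlation alone.

## A Proofs

For a matching $\nu$, let $Z(\nu)=\{v:\nu(w_v)\ne m_v\}$.

**Lemma 1.** *Suppose that every $w_v$ lists $m_v$ first, and let $\nu$ be stable.*

1. *$\nu$ is perfect. If $\nu(w_v)=m_i$ with $i\ne v$, then $v\in E_i$.*
2. *If $v\in E_i$ and $w_v$ prefers $m_i$ to $\nu(w_v)$, then $i\in Z(\nu)$.*
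3. *$\nu$ remains stable if men are appended to the ends of the women's lists.*

*Proof.* Each $m_i$ is matched to $w_i$ or to someone he prefers, since otherwise he blocks with $w_i$. This gives Part 1. In Part 2, if $i\notin Z(\nu)$ then $m_i$ and $w_v$ block. Part 3 holds because every woman is matched and prefers her partner to all appended men. ∎

We construct random women's profiles, independent of the men's lists. If such a profile has expected cost at most $B/2$ and expected loss at most $f/2$, where $B,f>0$, then some realization has cost at most $B$ and expected loss at most $f$. Indeed, the average of $\mathrm{cost}/B+\mathrm{loss}/f$ is at most $1$. We call this *averaging*.

### A.1 Proof of Theorem 3

#### The construction

The construction takes the following parameters:

- a number $t>0$ and a finite set $\mathcal K$ of positive integers;
- for each $K\in\mathcal K$ and $i\in[n]$, a set $G_i^K$ of possible lists of $m_i$;
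- for each $K\in\mathcal K$ and $v\in[n]$, a number $\lambda_v^K\in(0,1]$.

For $i\ne v$, put
$$p_{iv}^K=\Pr[\tau_i\in G_i^K\text{ and }v\in E_i],\qquad y_{iv}^K=\min\{p_{iv}^K,\lambda_v^K\},\qquad \pi_{iv}^K=y_{iv}^K/p_{iv}^K,$$
with $\pi_{iv}^K=1$ when $p_{iv}^K=0$. All random choices below are independent.

*Ordering.* Form $S_v^K$ by including each $i\ne v$ with probability $\pi_{iv}^K$. The *full order* of $w_v$ begins with $m_v$. Then, for each $K\in\mathcal K$ in decreasing order, comes *segment $K$*. It consists of the men indexed by $S_v^K$ who are not yet placed, sorted by increasing $y_{iv}^K$. The remaining men come last. All ties are broken by index.

*A round of cuts.* For each $v$ and $K$, draw $\theta_v^K$ uniformly from $(0,1)$. Woman $w_v$ blacklists every $m_i$ who is not placed before segment $K$ and satisfies $ty_{iv}^K\ge\theta_v^K$.

If $y_{iv}^K<\lambda_v^K$, then surely $i\in S_v^K$. So every man placed after segment $K$ has $y_{iv}^K=\lambda_v^K$, and $y^K_{iv}$ is nondecreasing along the order from the start of segment $K$. Each cut therefore removes a suffix. The expected cost of a round is at most $t\sum_{K,v,i}y_{iv}^K$.

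Call a pair $(m_i,w_v)$ *early* if, for some $K$, the man $m_i$ lies in segment $K$ of $w_v$ and $\tau_i\in G_i^K$.

**Lemma 2.** *Under a product prior, after one round of cuts, the expected number of early stable pairs is at most $n|\mathcal K|/t$.*

*Proof.* Fix $i$ and $K$, and write $y_v=y_{iv}^K$. For $v\ne i$, let $P_v$ be the prefix of the full order of $w_v$ consisting of $m_v$, the segments before $K$, and the men $m_j$ of segment $K$ with $y_{jv}^K<y_v$. It is determined by the sets $S_v^{K'}$ with $K'>K$.

Delete $m_i$ from the market and replace the list of $w_v$ by $P_v$. Let $A_v$ be the event that $w_v$ is unmatched in the stable matchings of this modified market. Since the men are independent, $A_v$ is independent of $(\tau_i,S_v^K,\theta_v^K)$.

Suppose that $A_v$ holds and $\theta_v^K\le ty_v$. Then the actual list of $w_v$ is a prefix of $P_v$. Shortening an unmatched woman's list preserves stability, so $w_v$ is unmatched in the market obtained by only deleting $m_i$. In that market every remaining $m_j$ is matched, since otherwise he blocks with $w_j$. Exactly one woman is therefore unmatched, and by Theorem 2 she is the same in all stable matchings. Hence
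$$\sum_{v\ne i}\Pr[A_v]\min\{1,ty_v\}\le1.\tag{1}$$

Now suppose that $(m_i,w_v)$ belongs to a stable matching $\nu$, with $m_i$ in segment $K$ and $\tau_i\in G_i^K$. Then $ty_v<1$, since $m_i$ is not blacklisted. Also, $w_v$ prefers everyone in $P_v$ to $m_i$. Removing this couple from $\nu$ thus gives a stable matching of the modified market, because any blocking pair would also block $\nu$. So $A_v$ holds.

In addition, $\tau_i\in G_i^K$, $v\in E_i$ and $i\in S_v^K$. These three conditions have joint probability $y_v$ and are independent of $A_v$. By (1), the expected number of such $v$ is at most
$$\sum_{v:\,ty_v<1}\Pr[A_v]\,y_v\le1/t.$$
Sum over $i$ and $K$. ∎

#### Choosing the parameters

We may assume $\delta\le1$. Set
$$\gamma=\delta/7,\quad T=n^\gamma,\quad t=T^5,\quad L=\lceil\log_2n\rceil+1,\quad \mathcal K=\{1,2,4,\dots,2^{L-1}\}.$$
Throughout, $n$ is sufficiently large in terms of $\delta$.

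**Lemma 3.** *The sets $G_i^K$ and numbers $\lambda_v^K$ can be chosen so that, for all $K\in\mathcal K$:*

1. *$G_i^K\subseteq G_i^{K'}$ whenever $K\le K'$.*
2. *$\sum_iy_{iv}^K\le T$ for all $v$, and $\sum_iy_{iv}^K>T/2$ if $\lambda_v^K<1$.*
3. *Every $\tau\in G_i^K$ satisfies $\sum_{v\in E_i(\tau)}\pi_{iv}^K\le KT$.*
4. *$\sum_i\Pr[\tau_i\notin G_i^K]\le nL^2/K$.*

*Proof.* Maintain sets $G_i$, initially the supports of the $\tau_i$. They determine current values $p_{iv}$. Let $\lambda_v$ always be the largest $\lambda\in\{1,\frac12,\dots,2^{1-L}\}$ with $\sum_i\min\{p_{iv},\lambda\}\le T$. The smallest candidate always qualifies. Define $y_{iv}$ and $\pi_{iv}$ accordingly. Part 2 holds at all times, by maximality of $\lambda_v$.

Process the values $K$ in decreasing order. While some list violates Part 3 for the current $K$, delete it and update all values. When none does, record the current sets and numbers as $G_i^K$ and $\lambda_v^K$. This ensures Parts 1–3.

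When a list $\tau$ of $m_i$ with probability $q$ is deleted, charge $q\pi_{iv}$ to each $v\in E_i(\tau)$, using the values just before deletion. The deletion lowers $p_{iv}$ by $q$, and the charge to $v$ is at most
$$\int_{p_{iv}-q}^{p_{iv}}\min\{1,\lambda_v/x\}\,dx.$$
Consider a period during which $\lambda_v$ has a fixed value $\lambda$. With $p_{iv}$ taken at its start, the total charge to $v$ in this period is at most
$$\sum_i\int_0^{p_{iv}}\min\{1,\lambda/x\}\,dx\le\sum_i\min\{p_{iv},\lambda\}\bigl(1+\ln(1/\lambda)\bigr)\le TL.$$
Since $\lambda_v$ never decreases, there are at most $L$ periods. All charges therefore total at most $nTL^2$. Each deletion up to the end of stage $K$ generates a charge exceeding $qKT$, which gives Part 4. ∎

The women use these parameters with **two** independent rounds of cuts. The expected cost is at most $2tLnT=2Ln^{1+6\gamma}\le n^{1+\delta}/2$. Until the last step of the proof, "stable" and "lost" refer to the market after the first round.

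#### The graphs of sampled suitors

Define a directed graph $H_K$ on $[n]$, with an arc $i\to v$ when $\tau_i\in G_i^K$, $v\in E_i$ and $i\in S_v^K$. This arc has probability $y_{iv}^K\le\lambda_v^K$. The collections of arcs leaving different vertices, taken over all $K$ together, are independent.

**Lemma 4.** *With probability at least $1-1/n$, the following hold for all $K,K'\in\mathcal K$.*

1. *In $H_K$, out-degrees are at most $2KT$ and in-degrees are at most $2T$. Every $v$ with $\lambda_v^K<1$ has in-degree at least $T/4$.*
2. *For every nonempty $F\subseteq[n]$, let $O$ be the set of out-neighbours of $F$ in $H_K\cup H_{K'}$, and let $O^-=\{v\in O:\lambda_v^K|O|^2\le|F|\}$. Then at most $5L|F|$ members of $O$ have an $H_K$-arc into $O^-$.*

*Proof.* Each in-degree is a sum of independent indicators. So is the out-degree of $i$, conditionally on $\tau_i$. By Lemma 3 and Chernoff's bounds, Part 1 fails with probability at most $3nLe^{-T/16}$.

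For Part 2, fix $F,K,K'$ and condition on the arcs leaving $F$. These determine $O$ and $O^-$. Each $i\in O\setminus F$ independently has an $H_K$-arc into $O^-$ with probability at most $\sum_{v\in O^-}\lambda_v^K\le|F|/|O|$. The number $X$ of such $i$ thus has mean at most $|F|$, and $\mathbb E e^X\le e^{2|F|}$. Therefore
$$\Pr[X\ge4L|F|]\le e^{(2-4L)|F|}\le n^{-4|F|}.$$
A union bound over $F,K,K'$ gives failure probability at most $2L^2n^{-3}$. The members of $F$ add at most $|F|$ to the count. ∎

For a stable $\nu$, let $D_K(\nu)\subseteq Z(\nu)$ be the set of $v$ such that $\nu(w_v)$ comes after segment $K$ in her order. If $v\in D_K(\nu)$, then $\lambda_v^K<1$, since otherwise $S_v^K$ would contain every $i\neq v$. She also prefers all men indexed by $S_v^K$ to her partner. On the event of Lemma 4, Lemma 1 thus gives:
$$\text{each }v\in D_K(\nu)\text{ has at least }T/4\text{ in-neighbours in }H_K,\text{ and all of them lie in }Z(\nu).\tag{2}$$

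We now fix the exponents. Let $J=\lceil2/\gamma\rceil+1$ and $b_J=\gamma/2$. For $j=J,\dots,1$, put
$$h_j=\lceil3/b_j\rceil+1,\qquad b_{j-1}=\frac{b_j}{18\cdot4^{h_j}}.$$
These positive numbers depend only on $\delta$.

Let $\xi$ be the number of early stable pairs, and let $u_K$ be the number of $i$ with $\tau_i\notin G_i^K$. If $v\in Z(\nu)\setminus D_K(\nu)$, the partner $m_i$ of $w_v$ lies in a segment $K'\ge K$. Since $G_i^K\subseteq G_i^{K'}$, either this pair is early or $\tau_i\notin G_i^K$. Hence $|Z(\nu)\setminus D_K(\nu)|\le\xi+u_K$ for every stable $\nu$.

For $K\le T$, Lemmas 2 and 3 give $\mathbb E[\xi+u_K]\le2nL^2/K$. By Markov's inequality, with probability at least $1-2L^3n^{-b_0}$,
$$|Z(\nu)\setminus D_K(\nu)|\le n^{1+b_0}/K\quad\text{for all stable }\nu\text{ and all }K\in\mathcal K\text{ with }K\le T.\tag{3}$$

Fix an outcome satisfying Lemma 4 and (3). The next part of the argument is deterministic.

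#### Small failures are rare

By Theorem 2, we may combine stable matchings by giving each woman her best, or her worst, partner among them. The first operation intersects the sets $Z(\cdot)$, and likewise the sets $D_K(\cdot)$. The second takes their unions.

For a lost index $r$, let $\nu_r$ give each woman her best partner among all stable $\nu$ with $r\in Z(\nu)$. Then $\nu_r$ is stable, $r\in Z(\nu_r)$, and
$$D_K(\nu_r)\subseteq D_K(\nu)\quad\text{for all }K\text{ and all stable }\nu\text{ with }r\in Z(\nu).\tag{4}$$
Call a lost index $r$ *light* if
$$\sum_{K\in\mathcal K}\ \sum_{v\in D_K(\nu_r)}\lambda_v^K\le L/t.$$
We will show that fewer than $n^{1-b_0}$ indices are light.

Let $\sigma(i)$ be the number of light $r$ with $i\in Z(\nu_r)$. Let $\sigma_K(i)\le\sigma(i)$ be the number of light $r$ with $i\in D_K(\nu_r)$. Put
$$z(x)=|\{i:\sigma(i)\ge x\}|.$$
The function $z$ is nonincreasing and vanishes for $x>n$. The number of light indices is at most $z(1)$.

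Let $h$ be a positive integer not exceeding the number of light indices. For every set of $h$ light indices, form the best combination of their matchings $\nu_r$. Then form the worst combination of all the results. This stable matching has $Z=\{\sigma\ge h\}$ and $D_K=\{\sigma_K\ge h\}$. So (3) gives
$$|\{i:\sigma_K(i)<h\le\sigma(i)\}|\le n^{1+b_0}/K\qquad(K\in\mathcal K,\ K\le T).\tag{5}$$
For larger $h$ the set is empty, so (5) holds for all positive integers $h$.

Let $Q=\lceil\sqrt T\rceil$.

**Lemma 5.** *Let $x,R$ be positive integers, and let $0<\beta\le n^{-b_0}$ satisfy $R\beta^{-5}\le\sqrt T$. If $z(x)\ge\beta n$, then*
$$z(xR)\ge\beta^4n\qquad\text{or}\qquad z(xQ)\ge\beta^9n/R.$$

*Proof.* Suppose that both conclusions fail. Since $n$ is large, $\beta\le10^{-4}$. Choose powers of two $K,K'$ with
$$2\beta^{-2}\le K<4\beta^{-2},\qquad R\beta^{-5}\le K'<2R\beta^{-5}.$$
Then $K\le K'\le T$ and $R\le Q$. The bound in (5) is at most $\beta n/2$ for $K$, and at most $\beta^4n/R$ for $K'$.

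*Step 1: discarding exceptional indices.* Call $i$ *popular* if $\sigma(i)\ge xQ$. Call $i$ *regular* if $\sigma(i)<xR$ and $i$ has at most $T/8$ popular in-neighbours in $H_{K'}$. Regular indices are not popular. By the out-degree bound, the number of irregular indices is at most
$$z(xR)+16K'z(xQ)\le33\beta^4n.$$
By the out-degree bound again, at most $16K\cdot33\beta^4n\le\beta n/4$ indices have more than $T/8$ irregular in-neighbours in $H_K$.

By (5), at least $\beta n/2$ indices $v$ have $\sigma_K(v)\ge x$. Using (2), we obtain a set $C$ of at least $\beta n/4$ such indices, each with at least $T/8$ regular in-neighbours in $H_K$.

For each $v\in C$, choose $x$ light indices $r$ with $v\in D_K(\nu_r)$. For each light $r$, define:

- $C_r$, the set of $v\in C$ that chose $r$;
- $I_r$, the set of regular members of $D_{K'}(\nu_r)$;
- $N_r$, the set of members of $Z(\nu_r)$ that are not popular.

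Let $e_r$ be the number of $H_K$-arcs from $I_r$ to $C_r$. We bound $\sum_re_r$ from both sides.

*Step 2: the lower bound.* There are at least $\beta xnT/32$ triples $(r,i,v)$ with $v\in C_r$, $i$ regular, and $i\to v$ in $H_K$. In each of them $i\in Z(\nu_r)$, by (2). The number of pairs $(r,i)$ with $r$ light, $i$ regular and $i\in Z(\nu_r)\setminus D_{K'}(\nu_r)$ is
$$\sum_{i\text{ regular}}\bigl(\sigma(i)-\sigma_{K'}(i)\bigr)\le\sum_{h=1}^{xR}|\{i:\sigma_{K'}(i)<h\le\sigma(i)\}|\le x\beta^4n.$$
Each such pair lies in at most $2KT\le8T\beta^{-2}$ triples. In all other triples $i\in I_r$. Hence
$$\sum_re_r\ge\frac{\beta xnT}{32}-8\beta^2xnT\ge\frac{\beta xnT}{64}.\tag{6}$$

*Step 3: the upper bound.* Fix $r$ with $C_r\ne\emptyset$. By (2) and the definitions, each member of $C_r$ has at least $T/8$ in-neighbours in $N_r$ in the graph $H_K$. Each member of $I_r$ has at least $T/8$ in-neighbours in $N_r$ in the graph $H_{K'}$. In particular, $|N_r|\ge T/8$.

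Draw $\lceil8L|N_r|/T\rceil$ independent uniform members of $N_r$. A given member of $C_r\cup I_r$ has no sampled in-neighbour in $H_K\cup H_{K'}$ with probability at most $e^{-L}<1/n$. So there is a nonempty set $F$ with
$$|F|\le16L|N_r|/T$$
whose out-neighbourhood $O$ in $H_K\cup H_{K'}$ contains $C_r\cup I_r$. The degree bounds give $|O|\le4T^2|F|$. Define $O^-$ as in Lemma 4.

Every $v\in C_r\setminus O^-$ has $\lambda_v^K>1/(16T^4|F|)$. Since $r$ is light and $C_r\subseteq D_K(\nu_r)$,
$$|C_r\setminus O^-|\le16T^4|F|\cdot L/T^5\le|F|.$$
These indices receive at most $2T|F|$ arcs of $H_K$. By Lemma 4, at most $5L|F|$ members of $I_r$ send $H_K$-arcs into $O^-$, and each sends at most $2KT$. Therefore
$$e_r\le12LKT|F|\le768L^2\beta^{-2}|N_r|.$$
An index that is not popular lies in fewer than $xQ$ of the sets $N_r$. Summing over $r$ gives
$$\sum_re_r\le768L^2\beta^{-2}xQn.\tag{7}$$

Together, (6) and (7) give $\beta^3T=O(L^2\sqrt T)$. But $\beta^{-5}\le\sqrt T$ implies $\beta^3T\ge T^{7/10}$, a contradiction for large $n$. ∎

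We now iterate Lemma 5. We claim that, for $1\le j\le J$,
$$z(Q^{j-1})\ge n^{1-b_{j-1}}\quad\Longrightarrow\quad z(Q^j)\ge n^{1-b_j}.\tag{8}$$
Let $R=\lceil n^{b_j/3}\rceil\le n^{b_j/2}$. For $0\le h\le h_j$, put $x_h=Q^{j-1}R^h$ and $\beta_h=n^{-4^hb_{j-1}}$. The premise of (8) says that $z(x_0)\ge\beta_0n$. On the other hand $z(x_{h_j})=0$, because $R^{h_j}>n$. So some $h<h_j$ satisfies
$$z(x_h)\ge\beta_hn\qquad\text{and}\qquad z(x_hR)<\beta_{h+1}n=\beta_h^4n.$$
We have $\beta_h\le n^{-b_0}$ and $R\beta_h^{-9}\le n^{b_j}\le\sqrt T$. Lemma 5 therefore gives
$$z(Q^j)\ge z(x_hQ)\ge\beta_h^9n/R\ge n^{1-b_j},$$
which proves (8).

Since $Q^J>n$, we have $z(Q^J)=0$. By (8), $z(1)<n^{1-b_0}$. Thus fewer than $n^{1-b_0}$ indices are light.

#### The second round of cuts

Suppose that $r$ is lost after the second round, as witnessed by a matching $\nu$. By Lemma 1, $\nu$ was also stable after the first round, so $r$ was lost then and (4) applies. For every $K$ and $v\in D_K(\nu_r)$, the man $\nu(w_v)$ comes after segment $K$ and was not cut. So the second threshold drawn for $(v,K)$ exceeds $t\lambda_v^K$.

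These thresholds are independent of each other and of $\nu_r$. If $r$ is not light, the probability that it remains lost is therefore at most
$$\exp\Bigl(-t\sum_K\sum_{v\in D_K(\nu_r)}\lambda_v^K\Bigr)\le e^{-L}<1/n.$$
Adding the light indices, and the outcomes on which Lemma 4 or (3) fails, the expected final loss is at most
$$1+n^{1-b_0}+n\bigl(1/n+2L^3n^{-b_0}\bigr)\le\tfrac12n^{1-b_0/2}.$$
Averaging proves Theorem 3 with $b=b_0/2$. ∎

### A.2 Proofs of the Remaining Theorems from Section 4

*Proof of Theorem 4.* If $\ell=0$, complete lists with targets first give zero loss, by Lemma 1. Otherwise use the construction with $\mathcal K=\{1\}$, with $G_i^1$ the whole support of $\tau_i$, all $\lambda_v^1=1$, and $t=B/(2\ell n)$. Perform one round of cuts.

The expected cost is at most $t\sum_{i,v}\Pr[v\in E_i]=B/2$. Every pair outside $\mu$ is early, and for every lost $v$ the woman $w_v$ belongs to a stable pair outside $\mu$. By Lemma 2, the expected loss is at most $n/t=2\ell n^2/B$. Averaging completes the proof. ∎

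For the lower bounds, call $\{i,j\}$, with $i\ne j$, *open* if $w_i$ lists $m_j$ and $w_j$ lists $m_i$. Call it a *swap* if $m_i$ has the list $(w_j,w_i)$, $m_j$ has the list $(w_i,w_j)$, and no other man lists either woman. In an open swap, both first proposals are accepted and are never challenged. Both target couples are then missing from the men-optimal stable matching, however the women order their lists.

*Proof of Theorem 5.* Let $s=\lceil32B/n\rceil$, so $32\le s\le n$ and $s\le33B/n$. Form $\lfloor n/s\rfloor\ge n/(2s)$ disjoint blocks of $s$ indices. Each $m_i$ in a block independently draws a uniform index $g(i)$ from his block and lists $(w_{g(i)},w_i)$. If $g(i)=i$, or if $i$ is in no block, he lists only $w_i$.

Fix a women's profile of cost at most $B$. At most $8B/s^2\le n/(4s)$ blocks have more than $s^2/8$ blacklist entries among their women. At least $n/(4s)\ge n^2/(132B)$ blocks remain. Consider one of them. It has at least $\binom s2-s^2/8\ge s^2/4$ open pairs. Write their number as $as^2$, so $a\ge1/4$.

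Let $X$ count the open swaps in this block. A given pair is a swap with probability
$$s^{-2}(1-2/s)^{s-2}\ge e^{-2}s^{-2},$$
so $\mathbb EX\ge ae^{-2}$. Two distinct intersecting pairs cannot both be swaps. Two disjoint pairs are both swaps with probability at most $s^{-4}$. Hence $\mathbb EX^2\le\mathbb EX+a^2$, and
$$\Pr[X>0]\ge\frac{(\mathbb EX)^2}{\mathbb EX+a^2}\ge\frac1{4e^2+e^4}>\frac1{100}.$$
These events are independent across blocks, and each adds at least two to the loss. Both claims follow with $c=1/13200$. ∎

### A.3 Proofs of the Theorems from Section 5

*Proof of Theorem 6.* The bound $\binom n2$ is Example 1. For the other bound, let $E_i^a$ be the set $E_i$ in the $a$-th profile. Given the women's lists, define the *$a$-parent* of $v$ as the index $i$ of the first man on the list of $w_v$ with $v\in E_i^a$, if there is one.

Start with each $w_v$ listing only $m_v$. Repeatedly append a man to some woman's list, provided that all $k$ parent relations remain acyclic. Stop when no such step is possible. Each parent relation is then a rooted forest.

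Suppose that $w_v$ blacklists $m_i$ at the end. Appending him would create a cycle for some $a$. So in that forest $v$ is the root of the tree containing $i$, and $i\ne v$. Each forest has at most $n-1$ such pairs $(v,i)$. The cost is therefore at most $k(n-1)$.

Now let $\nu$ be stable under the $a$-th profile, and suppose that $v\in Z(\nu)$. By Lemma 1, $\nu(w_v)=m_j$ for some $j\in Z(\nu)$ with $v\in E_j^a$. So $v$ has an $a$-parent $i$. Either $i=j$ or $w_v$ prefers $m_i$ to $m_j$, and in both cases $i\in Z(\nu)$. Every member of $Z(\nu)$ thus has a parent in $Z(\nu)$. By acyclicity, $Z(\nu)$ is empty. ∎

*Proof of Theorem 7.* For Part 1, take $k$ edge-disjoint perfect matchings of the complete graph on $[n]$. They exist because $n$ is even and $k\le n-1$. Choose one uniformly, and give the men the lists that make each of its edges a swap. Each blacklist entry prevents at most one of the $kn/2$ edges from being open. The expected loss is therefore at least
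$$\frac2k\Bigl(\frac{kn}2-B\Bigr)=n-\frac{2B}k.$$

For Part 2, we use a case of Theorem 5 of Gonczarowski (2014): for every $s\ge2$, there is a profile of complete men's lists on $s$ target couples such that, whenever the target is the men-optimal stable matching, some woman blacklists $s-1$ men. (His Remark 1 gives this men-optimal form.)

Identify $[n]$ with $\{0,\dots,s-1\}\times\mathbb Z_q$. For each of $k$ distinct slopes $a\in\mathbb Z_q$, the $q$ lines
$$\{(x,ax+d):0\le x<s\},\qquad d\in\mathbb Z_q,$$
partition $[n]$. In the profile for slope $a$, put a copy of the above instance on each line, with men listing only women of their own line. Let the prior be uniform on these $k$ profiles.

In each profile the market splits into one market per line. Zero loss therefore requires at least $s-1$ blacklist entries inside each of the $kq$ lines. No woman can blacklist her own target, so each entry involves two distinct indices. Distinct lines share at most one point, so no entry is counted twice. The cost is at least $kq(s-1)=k(n-q)$. ∎
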